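# Local minimizers of a DC regularized factorization have minimum rank under Gaussian sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global landscape of a column-regularized factorization of the rank regularized least squares problem, with no restriction on the number of columns. The DC surrogates of Bi, Tao and Pan are constant for large arguments, so they have local minimizers in which every column survives. We give the capped $\ell_1$ surrogate a power tail of exponent $q$. For Gaussian sampling and noisy data, we prove that with high probability every local minimizer then has at most $g+O(gq^{-1/2}+g^{1/3})$ nonzero columns. Here $g$ is the parameter-counting lower bound on the rank of any matrix that fits the data. For large $q$ and most sample sizes in the low-rank regime, the bound is $g$ itself, so every local minimizer that fits the data closely has exactly the minimum rank. The objective also has the KL property of exponent $1/2$ at all its local minimizers.

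## 1 Introduction

Equip $\mathbb R^{m\times n}$, where $m\le n$, with the trace inner product and the Frobenius norm. Given a sampling operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and data $b\in\mathbb R^p$, put $f(X)=\frac12\|\mathcal A(X)-b\|^2$. Without a reliable estimate of the rank, one may seek a low-rank fit by solving
$$\min_X\ \nu f(X)+\operatorname{rank}(X).\tag{1}$$
The limiting case $\nu\to\infty$ is the affine rank minimization problem
$$r^*:=\min\{\operatorname{rank}(X):\mathcal A(X)=b\},\tag{2}$$
which is NP-hard in general [20].

Bi, Tao and Pan [6] wrote $X=UV^{\mathbb T}$ with a generous number $\kappa$ of columns. They added a balanced term, and penalized the columns by the $\ell_{2,0}$-norm or an equivalent DC (difference of convex) surrogate. For noiseless data and a good restricted condition number, they proved the Kurdyka–Łojasiewicz (KL) property of exponent $1/2$ at global minimizers. They left open whether such models have a good global landscape, and what happens with noise. The basic issue is whether a *local* minimizer must shed its surplus columns. In their experiments with large $\nu$, all columns survived and linear convergence was lost.

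Existing theory mostly concerns ranks at which $\mathcal A$ is nearly isometric. Benign landscapes in that regime are established in [13, 24], with sharp results for the factored nuclear norm in [16, 17]. Concave and column-sparse penalties have been widely used since the log-det heuristic [12]. Their critical points are analyzed in [9, 19, 21, 22], where the recovery guarantees again rest on restricted curvature. Xin and Wipf [23] exclude local minimizers of nonminimal rank for a nonseparable surrogate when $r^*=1$ and $\mathcal A$ has a block structure.

Less is known when there are enough columns to interpolate arbitrary data. Write
$$d_s:=s(m+n-s),\qquad g:=\min\{s: d_s\ge p\}.$$
The matrices of rank $s$ form a manifold of dimension $d_s$, so $r^*\ge g$ for almost every $b$. Some nuclear norm minimizer has rank at most $\sqrt{2p}$ [4, 18], which can be far above $g\approx p/(m+n)$. Fixing $U$ and solving for $V$ generically gives rank $\lceil p/n\rceil$, about $2g$ for square matrices.

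We consider the function
$$\Theta(U,V):=\nu f(UV^{\mathbb T})+\frac\mu4\|U^{\mathbb T}U-V^{\mathbb T}V\|_F^2+\sum_{j=1}^\kappa\theta\Big(\rho\sqrt{\tfrac12(\|U_j\|^2+\|V_j\|^2)}\Big)\tag{3}$$
on $\mathbb R^{m\times\kappa}\times\mathbb R^{n\times\kappa}$, where $\nu,\mu,\rho>0$, $q\ge1$ and
$$\theta(t):=\frac{2q}{2q+1}\,t\quad(0\le t\le1),\qquad \theta(t):=1-\frac{t^{-2q}}{2q+1}\quad(t>1).$$
On balanced pairs, (3) has the form of the DC model in [6]. The function $\theta$ is within $1/(2q+1)$ of $\min(t,1)$, but it is strictly increasing.

Our main result, Theorem 4.1, bounds the number of nonzero columns at all local minimizers of $\Theta$, simultaneously for all $\kappa$, when $\mathcal A$ is Gaussian. If $d_g-p$ exceeds a constant multiple of $\sqrt{d_g}$ and $q$ is large, the bound is $g$. This condition holds for all but a fraction $O(\sqrt{g/n})$ of the sample sizes with a given $g$. A dimension-free choice of $q$ already gives any prescribed ratio above one, up to an additive $O(g^{1/3})$. No restricted isometry is used, and none is available at these ranks. We also prove the KL property of exponent $1/2$ at every local minimizer.

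The proof compares two quantities. There are at most $e^{O(sn)}$ critical points of rank $s$, and a typical one is a local minimizer with much smaller probability. Such comparisons through the Kac–Rice formula are familiar for random polynomials and spin glasses [3, 11]. Here we avoid evaluating the Kac–Rice integral by combining a fewnomial bound with hypercontractivity. The instability comes from a pairing of Hessian eigenvalues created by the power tail.

## 2 Notation and preliminaries

We write $X_j$ for the $j$-th column of $X$ and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for its singular values. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The matrices of rank at most $s$ form $\Omega_s$, and those of rank exactly $s$ form $\mathcal M_s$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We use the following standard Gaussian facts.

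- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $k\times l$ matrix has expected spectral norm at most $\sqrt k+\sqrt l$ [10].
- Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson's inequality [1]).
- A polynomial $J$ of degree $N$ in Gaussian variables satisfies $\|J\|_{L^4}\le3^{N/2}\|J\|_{L^2}$ [14]. By Hölder's inequality, $\|J\|_{L^2}\le3^N\|J\|_{L^1}$.

### 2.1 Kurdyka–Łojasiewicz property

**Definition 2.1** (see [2]). A continuous function $\varphi$ has the KL property of exponent $1/2$ at $\bar w$ if, for some $\gamma>0$ and all $w$ near $\bar w$,
$$\operatorname{dist}^2(0,\partial\varphi(w))\ge\gamma\,[\varphi(w)-\varphi(\bar w)].$$
Here $\partial$ is the limiting subdifferential.

### 2.2 Zeros of Gaussian vector fields

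A zero of a vector field is *nondegenerate* if the derivative there is invertible.

**Lemma 2.1.** Let $\mathcal Z$ be a smooth $N$-dimensional manifold and $\omega$ a nondegenerate Gaussian vector. Let $\Phi(z,\omega)\in T_z\mathcal Z$ be smooth, and for each $z$ let it be affine and onto as a function of $\omega$. Denote by $\mathbb P_z$ the law of $\omega$ conditioned on $\Phi(z,\omega)=0$.

(i) Given a null set in $\mathcal Z$, almost surely all zeros of $\Phi(\cdot,\omega)$ are nondegenerate and lie outside it.

(ii) Suppose that there are almost surely at most $\mathcal N$ zeros. Let $\mathcal B$ be a Borel set with $\mathbb P_z\{(z,\omega)\in\mathcal B\}\le\eta$ for almost every $z$. Then the probability that some zero satisfies $(z,\omega)\in\mathcal B$ is at most $3^N\mathcal N\sqrt\eta$.

**Proof.** Partition $\mathcal Z$ into countably many Borel sets $O$, each inside a chart on which $\Phi=0$ can be solved for a fixed set $\omega'$ of $N$ coordinates of $\omega=(\omega',\omega'')$. The equation becomes $\omega'=\psi(z,\omega'')$, with $\psi$ smooth and affine in $\omega''$. For fixed $\omega''$, the critical values of $\psi$ form a null set by Sard's theorem, and the image of a null set is null. Fubini's theorem gives (i).

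Put $J_z=\det\partial_z\psi(z,\omega'')$, a polynomial of degree at most $N$ in $\omega''$. Let $\varphi$ be the density of $\omega$ and let $\pi(z)=\int\varphi(\psi(z,\omega''),\omega'')\,d\omega''$. The area formula gives the Kac–Rice identity
$$\mathbb E\,\#\{z\in O:\Phi(z,\omega)=0,\ (z,\omega)\in\mathcal B\}=\int_O\pi(z)\,\mathbb E_z\big[|J_z|1_{\mathcal B}\big]\,dz.$$
Since $\mathbb P_z$ is Gaussian,
$$\mathbb E_z[|J_z|1_{\mathcal B}]\le\sqrt\eta\,(\mathbb E_zJ_z^2)^{1/2}\le3^N\sqrt\eta\;\mathbb E_z|J_z|.$$
Sum over $O$ and apply the same identity without $\mathcal B$ to obtain (ii). $\square$

**Lemma 2.2** (Khovanskii [15]). Consider $N$ equations in $x\in\mathbb R^N$, each polynomial of degree at most $D$ in $x$ and in $k$ fixed exponentials of linear forms in $x$. The system has at most $D^N(DN+1)^k2^{k(k-1)/2}$ nondegenerate real solutions.

### 2.3 Quadratic forms on random subspaces

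For a standard Gaussian $L\times L$ matrix $\Gamma$,
$$\mathbb P\{\sigma_{\lceil L/16\rceil}(\Gamma)<\sqrt L/4\}\le Ce^{-cL^2}.\tag{4}$$
To see this, consider the Frobenius distance from $\Gamma$ to the matrices of rank below $\lceil L/16\rceil$. It is 1-Lipschitz and at most $\sqrt L\,\sigma_{\lceil L/16\rceil}(\Gamma)$. It is also at least $\|\Gamma\|_F-\frac{\sqrt L}4\|\Gamma\|$, so its mean is at least $L/2-1$. Concentration gives (4).

**Lemma 2.3.** Let $H$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ such that
$$\lambda_i+\lambda_{N+1-i}\le2\quad\text{for all }i.\tag{5}$$
Suppose that at least $\ell\ge1$ of them are at most $-q$. If $\mathcal K$ is a uniformly random $D$-dimensional subspace of $\mathbb R^N$, then
$$\mathbb P\{H\succeq0\text{ on }\mathcal K\}\le Ce^{-cD^2}+\Big(\frac{CN^2}{qD^2}\Big)^{\ell D/8}.$$

**Proof.** We may assume that $D$ exceeds a large constant and that the base of the last term is below one. Put $L=\lfloor D/2\rfloor$ and $\Lambda=C_1N/D$, with the absolute constant $C_1$ chosen below.

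**Case 1:** $\lambda_L>1+\Lambda$. For $i\le N/2$ put $a_i=\max(\lambda_i-1,0)$. Then $\lambda_i\le1+a_i$ and $\lambda_{N+1-i}\le1-a_i$, and a middle eigenvalue is at most one. Rotate each pair of eigenvectors by $\pi/4$. In the new orthonormal coordinates,
$$x^{\mathbb T}Hx\le\|x\|^2+2\sum_ia_ix_i'x_i'',$$
where $x'$ and $x''$ are disjoint blocks of $x$, and $a_1,\dots,a_L\ge\Lambda$.

A uniformly random $L$-dimensional subspace of $\mathcal K$ is distributed as the range of a standard Gaussian $N\times L$ matrix $G$. It therefore suffices to bound the probability that
$$G^{\mathbb T}G+G_1^{\mathbb T}\operatorname{Diag}(a)G_2+G_2^{\mathbb T}\operatorname{Diag}(a)G_1\succeq0,\tag{6}$$
where $G_1,G_2$ are the row blocks corresponding to $x',x''$.

Take a thin singular value decomposition $\operatorname{Diag}(a)G_1=O_1\operatorname{Diag}(\tau)O_2^{\mathbb T}$. Given $G_1$, the matrix $\Xi=O_1^{\mathbb T}G_2O_2$ is standard Gaussian. Let $j=\lceil L/16\rceil$. Conjugate (6) by $O_2$, keep the leading $j\times j$ block, and divide its $(i,k)$ entry by $\sqrt{\tau_i\tau_k}$. This gives $B+Z\succeq0$, where
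$$B\succeq0,\qquad\operatorname{tr}B\le\|G\|_F^2/\tau_j,\qquad Z_{ik}=\sqrt{\tau_i/\tau_k}\,\Xi_{ik}+\sqrt{\tau_k/\tau_i}\,\Xi_{ki}.$$
Hence (6) implies
$$\|Z\|_*\le\|Z+B\|_*+\|B\|_*=\operatorname{tr}Z+2\operatorname{tr}B.\tag{7}$$

Let $l=\lfloor j/2\rfloor$. Each of the following fails with probability at most $Ce^{-cD^2}$.

- We have $\|G\|_F^2\le4NL$ and $\tau_j\ge\Lambda\sqrt L/4$. The second bound is (4) applied to the first $L$ rows of $G_1$.
- We have $\operatorname{tr}Z\le l^{3/2}/128$, because $\operatorname{tr}Z\sim N(0,4j)$.
- We have $\|Z\|_*\ge l^{3/2}/64$. Indeed, given $G_1$, an off-diagonal $l\times l$ block of $Z$ has independent centered Gaussian entries of variance at least one. Apply Anderson's inequality and (4) to that block.

On these events $2\operatorname{tr}B\le32D\sqrt L/C_1$, which is below $l^{3/2}/128$ when $C_1$ is large. Thus (7) fails.

**Case 2:** $\lambda_L\le1+\Lambda$. If $\ell>N-D$, then $\mathcal K$ contains a negative direction, so assume $\ell\le N-D$. Let $\mathcal E$ be spanned by the eigenvectors with indices above $L$. The subspace $\mathcal K\cap\mathcal E$ has dimension at least $L$, and its law is orthogonally invariant in $\mathcal E$. We may therefore test $H$ on the range of a standard Gaussian $(N-L)\times L$ matrix.

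Let $G_-$ be the last $\ell$ rows of this matrix and $G_+$ the remaining rows. Let the columns of $O$ be an orthonormal basis of the row space of $G_-$. Taking a trace, we see that semidefiniteness implies
$$q\|G_-\|_F^2\le(1+\Lambda)\|G_+O\|_F^2.$$
The two squared norms are independent chi-square variables, with $\ell L$ and at most $\ell N$ degrees of freedom. We have $\mathbb P\{\chi_k^2\le x\}\le(ex/k)^{k/2}$ and $\mathbb E(\chi_k^2)^r\le(k+2r)^r$. The probability is therefore at most
$$\Big(\frac{e(1+\Lambda)(N+L)}{qL}\Big)^{\ell L/2}\le\Big(\frac{CN^2}{qD^2}\Big)^{\ell D/8}.\qquad\square$$

## 3 The factored model and its spectral form

The following assumption is in force from now on.

**Assumption 3.1.** We have $p\le mn$ and $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^p$, where all entries of the $A_i$ are independent standard Gaussians. The data are $b=\mathcal A(M)+\xi$, where $M$ is any fixed matrix and $\xi$ is independent of $\mathcal A$ and has a density. The parameters $\nu,\rho,q$ are fixed, with $\rho^4>54\nu mn$.

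The noise may be arbitrarily small, and $M=0$ gives unstructured data. The event $\mathcal G:=\{\|\mathcal A\|\le3\sqrt{mn}\}$ has probability at least $1-e^{-mn/2}$.

Put $h(\sigma)=\theta(\rho\sqrt\sigma)$. This function is strictly increasing, strictly concave, and $C^1$ on $(0,\infty)$. For $\sigma>\rho^{-2}$,
$$h(\sigma)=1-\frac{(\rho^2\sigma)^{-q}}{2q+1},\qquad h''(\sigma)=-(q+1)\frac{h'(\sigma)}\sigma.\tag{8}$$
Define
$$F(X):=\nu f(X)+\sum_ih(\sigma_i(X)),\qquad\mathcal M_s^\rho:=\{X\in\mathcal M_s:\sigma_s(X)>\rho^{-2}\}.$$
The function $F$ is smooth on $\mathcal M_s^\rho$.

With $S=\frac12(U^{\mathbb T}U+V^{\mathbb T}V)$, the penalty in (3) is $\sum_jh(S_{jj})$. The eigenvalues of $S$ majorize its diagonal, and $\sigma_i(UV^{\mathbb T})\le\sigma_i(S)$ by [5]. Hence
$$\sum_jh(S_{jj})\ge\sum_ih(\sigma_i(UV^{\mathbb T})).\tag{9}$$
For a thin singular value decomposition $X=P\Sigma Q^{\mathbb T}$, we call $(P\Sigma^{1/2},Q\Sigma^{1/2})$, padded with zero columns, an *SVD pair* of $X$. At such a pair $\Theta=F(X)$. We abbreviate $h_i'=h'(\sigma_i(X))$ and $h_i''=h''(\sigma_i(X))$.

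### 3.1 Structure of local minimizers

Related column orthogonality results appear in [9, 22]. The lower bound on $\sigma_s$ below follows the idea of [8].

**Lemma 3.1.** On $\mathcal G$, let $(U,V)$ be a local minimizer of $\Theta$ with $s\ge1$ nonzero column pairs. Up to the order of its columns, it is an SVD pair of a matrix $X\in\mathcal M_s^\rho$. Moreover, $Y:=-\nu\nabla f(X)$ has the form
$$Y=P\operatorname{Diag}(h_1',\dots,h_s')Q^{\mathbb T}+P_\perp WQ_\perp^{\mathbb T},\tag{10}$$
where $P_\perp,Q_\perp$ complete $P,Q$ to orthogonal matrices. In other words, $X$ is a critical point of $F$ on $\mathcal M_s^\rho$.

**Proof.** Delete the zero column pairs. Put $B=U^{\mathbb T}U-V^{\mathbb T}V$ and $D=\operatorname{Diag}(h'(S_{jj}))\succ0$. Stationarity reads
$$YV=U(D+\mu B),\qquad Y^{\mathbb T}U=V(D-\mu B).\tag{11}$$
Thus $U^{\mathbb T}U(D+\mu B)=(D-\mu B)V^{\mathbb T}V$. Taking the inner product with $B$ gives $\operatorname{tr}(BDB)+2\mu\operatorname{tr}(BSB)=0$, so $B=0$.

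Rotate columns $i$ and $j$ of both factors by an angle $\phi$. Only the penalty changes. The two diagonal entries of $S$ become $a\pm R\cos(2\phi-\phi_0)$, where $R^2=\frac14(S_{ii}-S_{jj})^2+S_{ij}^2$. Since $h(a+x)+h(a-x)$ is strictly decreasing in $|x|$, local minimality forces $|S_{ii}-S_{jj}|=2R$, that is, $S_{ij}=0$. So $(U,V)$ is an SVD pair, and (11) gives (10).

Finally, scale one column pair so that $\sigma_i$ is replaced by a variable $u$. The objective is $C^1$ in $u$, with zero derivative at $\sigma_i$. For $u<\rho^{-2}$ its second derivative is at most $\nu\|\mathcal A\|^2-\rho^4/6<0$. Hence $\sigma_i>\rho^{-2}$. $\square$

Each tangent vector to $\mathcal M_s$ at $X$ can be written as
$$E=PZQ^{\mathbb T}+\sum_{i=1}^s\big(P_\perp u_iQ_i^{\mathbb T}+P_iv_i^{\mathbb T}Q_\perp^{\mathbb T}\big).$$
Put $Z_{ij}^\pm=(Z_{ij}\pm Z_{ji})/\sqrt2$. The numbers $Z_{ii}$, the numbers $Z^\pm_{ij}$ for $i<j$, and the entries of $u_i,v_i$ are orthonormal coordinates.

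**Lemma 3.2.** Let $X\in\mathcal M_s^\rho$ satisfy (10) and have distinct nonzero singular values. The Hessian of $F$ on $\mathcal M_s^\rho$ at $X$ is $\nu\|\mathcal A(E)\|^2+\mathcal H(E)$, where
$$\begin{aligned}\mathcal H(E)={}&\sum_ih_i''Z_{ii}^2+\sum_{i<j}\Big[\frac{h_i'-h_j'}{\sigma_i-\sigma_j}(Z_{ij}^+)^2+\frac{h_i'+h_j'}{\sigma_i+\sigma_j}(Z_{ij}^-)^2\Big]\\&+\sum_i\frac{h_i'(\|u_i\|^2+\|v_i\|^2)-2u_i^{\mathbb T}Wv_i}{\sigma_i}.\end{aligned}\tag{12}$$

**Proof.** Setting the Schur complement to zero gives a curve in $\mathcal M_s$ of the form
$$X+\tau E+\tau^2\sum_i\sigma_i^{-1}P_\perp u_iv_i^{\mathbb T}Q_\perp^{\mathbb T}+O(\tau^3).$$
The second derivative of $\nu f$ along it is $\nu\|\mathcal A(E)\|^2-2\sum_iu_i^{\mathbb T}Wv_i/\sigma_i$. The perturbation formula for simple singular values gives $\dot\sigma_i=Z_{ii}$ and
$$\ddot\sigma_i=\sum_{j\ne i}\Big[\frac{(Z^+_{ij})^2}{\sigma_i-\sigma_j}+\frac{(Z^-_{ij})^2}{\sigma_i+\sigma_j}\Big]+\frac{\|u_i\|^2+\|v_i\|^2}{\sigma_i}.$$
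Adding $\sum_i(h_i''\dot\sigma_i^2+h_i'\ddot\sigma_i)$ proves the formula. $\square$

### 3.2 Number of critical points and existence of minimizers

On $\mathcal Z_s=\mathcal M_s^\rho\times(\mathbb R^p\setminus\{0\})$, consider the vector field
$$\Phi(X,y)=\Big(\Pi_X\mathcal A^*(y)-P\operatorname{Diag}(h_i')Q^{\mathbb T},\ \ \mathcal A(X-M)-\xi+y/\nu\Big),\tag{13}$$
where $\Pi_X$ projects onto the tangent space at $X$. Its zeros are the pairs in which $X$ is critical for $F$ and $y=\nu(b-\mathcal A(X))$. Such a $y$ is nonzero because $h'>0$. Eliminating $y$ shows that a zero is nondegenerate exactly when the Hessian of $F$ is. As a function of $\omega=(\mathcal A,\xi)$, the field is affine and onto.

**Lemma 3.3.** Almost surely, for every $s\ge1$, the critical points of $F$ on $\mathcal M_s^\rho$ are nondegenerate, have distinct nonzero singular values, and number at most $e^{Csn}$. Moreover, at each matrix $X$ arising in Lemma 3.1, the Hessian of $F$ is positive definite.

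**Proof.** By absolute continuity we may take $\xi$ Gaussian. Matrices with a repeated nonzero singular value form a null set in $\mathcal M_s$, so the first two assertions follow from Lemma 2.1(i).

Near such a critical point, the map $(P,Q,x)\mapsto P\operatorname{Diag}(e^{x_i})Q^{\mathbb T}$, with $P$ and $Q$ having orthonormal columns, is a local diffeomorphism onto $\mathcal M_s$. Each critical point thus gives a nondegenerate stationary point of
$$\nu f\big(P\operatorname{Diag}(e^{x_i})Q^{\mathbb T}\big)-\frac{\rho^{-2q}}{2q+1}\sum_ie^{-qx_i}+\langle\Lambda_1,P^{\mathbb T}P-I\rangle+\langle\Lambda_2,Q^{\mathbb T}Q-I\rangle,$$
with symmetric multipliers $\Lambda_1,\Lambda_2$. There are at most $5sn$ unknowns. The stationarity equations have degree at most six in the unknowns and in $2s$ exponentials. Lemma 2.2 gives the bound
$$6^{5sn}(30sn+1)^{2s}2^{2s^2}\le e^{Csn}.$$

For the last assertion, every matrix of $\mathcal M_s$ near $X$ has an SVD pair near $(U,V)$. So $X$ locally minimizes $F$ on $\mathcal M_s$, and its nondegenerate Hessian is positive definite. $\square$

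Although $\Theta$ need not be coercive, it has minimizers.

**Proposition 3.1.** Almost surely $\Theta$ attains its infimum. If $\kappa\ge p/n$, then $r^*\le\kappa$ and the infimum is below $\kappa$.

**Proof.** By (9) it suffices to minimize $F$ over $\Omega_\kappa$. Suppose a minimizing sequence is unbounded. After normalization, a subsequence converges to a nonzero element of $\ker\mathcal A$. Let $j\le\kappa$ be the least rank of a nonzero kernel element. Then $\sigma_j\to\infty$ along the subsequence, so $\inf F\ge j$.

By the parametric transversality theorem, almost surely $\mathcal A|_{\mathcal M_j}$ is a submersion at each of its zeros. Its image is thus a cone containing a neighborhood of the origin, so it contains $b$. A solution of $\mathcal A(X)=b$ of rank $j$ has $F(X)<j$, a contradiction.

If $\kappa\ge p/n$, then for a fixed $U$ of full rank the map $V\mapsto\mathcal A(UV^{\mathbb T})$ is almost surely onto. This gives a solution of rank at most $\kappa$, at which $F<\kappa$. $\square$

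## 4 Rank and KL property of the local minimizers of $\Theta$

### 4.1 Rank of local minimizers

**Theorem 4.1.** There is an absolute constant $K$ with the following property. Let $1\le k\le t\le m$ be integers with $\varepsilon:=1-p/d_t>0$, and suppose that
$$\varepsilon^2d_t\ge K\qquad\text{and}\qquad q\ge\frac K{\varepsilon^2}\exp\Big(\frac K{k^2\varepsilon}\Big).\tag{14}$$
Then, with probability at least $1-2e^{-p/2}$, for all $\kappa\ge1$ and $\mu>0$, every local minimizer of $\Theta$ has fewer than $t+k$ nonzero columns.

**Proof.** Call a critical point of $F$ on $\mathcal M_s^\rho$ *stable* if its nonzero singular values are distinct and its Hessian is positive semidefinite. By Lemmas 3.1 and 3.3, it suffices to show that a stable point of some rank $s\ge t+k$ exists with probability at most $e^{-p}$.

**Step 1: reductions.** We may assume $\xi\sim N(\xi_0,\tau^2I)$. Indeed, suppose the bound holds for all $\xi_0$ and $\tau>0$. Letting $\tau\to0$ shows that the conditional probability given $\xi$ obeys the bound at each of its Lebesgue points. The bound then holds for every density.

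Both $d_t$ and $\varepsilon$ increase with $t$, so (14) remains true when $t$ is replaced by $s-k$. It is therefore enough to bound the probability at the single rank $s=t+k\le m$ by $e^{-d_t}$. These bounds sum to at most $\sum_{d>p}e^{-d}\le e^{-p}$.

Fix $z=(X,y)\in\mathcal Z_s$ with distinct nonzero singular values. We estimate the probability of stability under $\mathbb P_z$, for the field (13).

**Step 2: the spectrum of $\mathcal H$.** Let $\mathcal E$ consist of the tangent vectors with $u_i=0$ and $v_i=0$ for $i>t$. Its dimension is
$$N=s^2+t(m+n-2s)=d_t+k^2\le2d_t.$$
Put $\gamma=h_t'/\sigma_t$, so that $h_i'/\sigma_i\le\gamma$ for $i\le t$. By (12), the eigenvalues of $\mathcal H$ on $\mathcal E$ are of three kinds.

- There are single eigenvalues $h_i''$, and single eigenvalues $h_i'/\sigma_i$ with $i\le t$. All are at most $\gamma$.
- There are pairs $(h_i'\pm w)/\sigma_i$, where $i\le t$ and $w$ is a singular value of $W$. Each pair sums to at most $2\gamma$.
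- The coefficients of $(Z_{ij}^\pm)^2$ form pairs with sum $2(\sigma_ih_i'-\sigma_jh_j')/(\sigma_i^2-\sigma_j^2)$. This is negative because $\sigma h'(\sigma)$ decreases for $\sigma>\rho^{-2}$.

Thus $\mathcal H/\gamma$ is dominated on $\mathcal E$ by the identity plus a form whose spectrum is symmetric about zero. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ therefore satisfy (5), whatever $W$ is.

For $t\le i\le j\le s$, the coefficient of $Z_{ii}^2$ or $(Z^+_{ij})^2$ equals $h''(\sigma)$ for some $\sigma\in(\rho^{-2},\sigma_t]$. By (8) it is at most $-q\gamma$. Hence at least $(k+1)(k+2)/2$ of the $\lambda_i$ are at most $-q$.

Restrict $\mathcal H/\gamma$ to a subspace of codimension two in $\mathcal E$ that is orthogonal to $X-M$ and to $P\operatorname{Diag}(h_i')Q^{\mathbb T}$. Then remove the two top eigenvectors of this restriction. We obtain a subspace $\mathcal E'$ of dimension $N-4$, on which the eigenvalues obey $\lambda_i'\le\lambda_{i+2}$ by interlacing. They satisfy (5) in dimension $N-4$. At least $\ell=(k+1)(k+2)/2-2\ge k^2/2$ of them are at most $-q$.

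**Step 3: the conditional law.** Rotate $\mathbb R^p$ so that $y$ lies along the first axis, and let $\mathcal A'$ consist of the other $p-1$ measurements. The value $\Phi(X,y)$ and the matrix $W=P_\perp^{\mathbb T}\mathcal A^*(y)Q_\perp$ depend only on $A_1$, $\xi$ and $\mathcal A'(X-M)$. The restriction of $\mathcal A'$ to $(X-M)^\perp$ is independent of these variables.

Under $\mathbb P_z$, and given $W$, the subspace $\mathcal K=\mathcal E'\cap\ker\mathcal A'$ is therefore uniformly distributed in $\mathcal E'$. Its dimension is
$$D=N-4-(p-1)\ge\varepsilon d_t-2\ge\varepsilon d_t/2.$$
By the first equation in $\Phi=0$, the matrix $A_1$ is orthogonal to $\mathcal E'$. Hence $\mathcal K\subseteq\ker\mathcal A$, and stability implies $\mathcal H\succeq0$ on $\mathcal K$. For large $K$, Lemma 2.3 and (14) give
$$\mathbb P_z\{X\text{ is stable}\}\le Ce^{-c\varepsilon^2d_t^2}+\Big(\frac C{q\varepsilon^2}\Big)^{k^2\varepsilon d_t/32}\le Ce^{-cKd_t}.$$

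**Step 4: counting.** We have $sn\le2tn\le2d_t$ and $\dim\mathcal Z_s=d_s+p\le8d_t$. By Lemmas 2.1(ii) and 3.3, a stable point of rank $s$ exists with probability at most
$$3^{8d_t}\,e^{Cd_t}\,\big(Ce^{-cKd_t}\big)^{1/2}.$$
The constants $c,C$ do not depend on $K$, so this is at most $e^{-d_t}$ for large $K$. $\square$

**Corollary 4.1.** In each case below, the stated bound holds at all local minimizers of $\Theta$ with probability at least $1-2e^{-p/2}$.

(i) If $d_g-p\ge\sqrt{Kd_g}$ and $q\ge\exp(Cd_g/(d_g-p))$, there are at most $g$ nonzero columns.

(ii) If $g\le cn$ and $q\ge e^{Cg}$, there are at most $g+1$.

(iii) Let $n\ge C$ and $g\le n/2$, and let $k$ be an integer in $[g^{1/3},g]$. If $q\ge C(g/k)^2$, there are fewer than $g+2k$.

**Proof.** By Lemma 3.1 there are never more than $m$ nonzero columns, so we may assume $t\le m$ below. For (i), take $t=g$ and $k=1$.

For (ii), take $t=g+1$ and $k=1$. Then $d_t-p\ge n/2$ and $d_t\le4gn$. Thus $\varepsilon\ge1/(8g)$ and $\varepsilon^2d_t\ge n/(16g)$.

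For (iii), take $t=g+k$. Then
$$\varepsilon\ge\frac{d_t-d_g}{d_t}=\frac kt\cdot\frac{m+n-t-g}{m+n-t}\ge\frac k{4g}.$$
Hence $k^2\varepsilon\ge1/4$ and $\varepsilon^2d_t\ge n^{2/3}/16$. $\square$

**Corollary 4.2.** Suppose the conditions of Corollary 4.1(i) hold and $\kappa\ge p/n$. For every $\eta>0$ there is $\bar\nu$ such that, for each $\nu\ge\bar\nu$, the following holds with probability at least $1-2e^{-p/2}-\eta$. The set $\{\Theta\le\kappa\}$ contains local minimizers of $\Theta$, and every one of them satisfies
$$\|U\|_{2,0}=\|V\|_{2,0}=\operatorname{rank}(UV^{\mathbb T})=r^*,\qquad\|\mathcal A(UV^{\mathbb T})-b\|\le\sqrt{2\kappa/\nu}.$$
Here $\|\cdot\|_{2,0}$ counts nonzero columns, and $r^*$ is also the rank of every global minimizer of (1).

**Proof.** Given $\mathcal A$, the vector $b$ has a density. The set $\mathcal A(\Omega_{g-1})$ has dimension below $p$, so $r^*\ge g$ almost surely. Each semialgebraic set $\mathcal A(\Omega_j)$ differs from its closure by a null set. Hence $\delta:=\operatorname{dist}(b,\mathcal A(\Omega_{r^*-1}))>0$ almost surely.

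Choose $\bar\nu$ so that $\bar\nu\delta^2>2\kappa$ with probability at least $1-\eta$. On this event, every matrix of rank below $r^*$ has $\nu f>\kappa\ge r^*$. This identifies the rank of the minimizers of (1). It also shows that $\Theta\le\kappa$ forces rank at least $r^*$. Corollary 4.1(i) gives the reverse bound, and Proposition 3.1 gives existence. The residual bound follows from $\nu f\le\Theta$. $\square$

**Remark 4.1.** (i) Of the $m+n-2g+1$ sample sizes with a given $g\le n/2$, at most $\sqrt{2Kgn}+1$ violate $d_g-p\ge\sqrt{Kd_g}$. This is a fraction $O(\sqrt{g/n})$.

(ii) A starting point in $\{\Theta\le\kappa\}$ is easy to find. Solve $\mathcal A(UV^{\mathbb T})=b$ for $V$ with $U$ fixed, and take an SVD pair of the product.

(iii) In [6] the two factors are penalized separately. With our $\theta$, that objective agrees with $\Theta$ on balanced pairs and has the same equations (11) there. Theorem 4.1 thus also covers its balanced local minimizers.

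The strictly increasing tail cannot be dropped.

**Example 4.1.** Every surrogate $\theta$ in [6] equals one beyond a finite threshold. Let $p/n\le\kappa\le m$, and take an SVD pair of a rank-$\kappa$ solution of $\mathcal A(X)=b$, which exists almost surely. The loss and the balanced term vanish there, and for large $\rho$ the penalty is locally constant. This pair is a local minimizer with all $\kappa$ columns nonzero, however small $r^*$ is. The same holds for the $\ell_{2,0}$ model.

### 4.2 KL property of exponent $1/2$

**Theorem 4.2.** Almost surely on $\mathcal G$, the function $\Theta$ has the KL property of exponent $1/2$ at each of its local minimizers.

**Proof.** Fix a local minimizer $\bar w$, and let $w_j=(U_j,V_j)$ and $J=\{j:\bar w_j\ne0\}$. Near $\bar w$,
$$\Theta(w)=G(w)+a\sum_{j\notin J}\|w_j\|,$$
where $a>0$, $G$ is smooth and $\nabla G(\bar w)=0$. If $w$ is close to $\bar w$ and $w_j\ne0$ for some $j\notin J$, every subgradient has norm at least $a/2$. The required inequality then holds. For the remaining $w$, it suffices to prove that $G$, as a function of the columns in $J$, has a positive definite Hessian.

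This restriction is the sum of $F(UV^{\mathbb T})$, the balanced term, and the difference of the two sides of (9). Each summand is smooth and locally minimal at $\bar w$, so a null direction of the Hessian is null for all three.

For the first summand, Lemma 3.3 gives $\dot UV^{\mathbb T}+U\dot V^{\mathbb T}=0$. Thus $(\dot U,\dot V)=(UZ,-VZ^{\mathbb T})$ for some $Z$. The second summand gives $(Z+Z^{\mathbb T})\Sigma+\Sigma(Z+Z^{\mathbb T})=0$, so $Z$ is skew-symmetric. Along $(Ue^{\tau Z},Ve^{\tau Z})$, the third summand equals
$$\tau^2\sum_{i<j}Z_{ij}^2(\sigma_i-\sigma_j)(h_j'-h_i')+o(\tau^2).$$
The $\sigma_i$ are distinct and $h'$ is strictly decreasing, so $Z=0$. $\square$

### 4.3 Local minimizers of small rank

When $M$ has low rank, the restricted curvature arguments of [13, 16, 24] adapt to describe the other end of the landscape.

**Proposition 4.1.** The following holds almost surely on $\mathcal G$. Let $\operatorname{rank}(M)=r\ge1$, $q\ge2\sqrt r$ and $\zeta:=\|\xi\|/\sqrt p\le\rho^{-2}/6$. Let $(U,V)$ be a local minimizer with $s\ge r$ nonzero columns. If $0.8p\|E\|_F^2\le\|\mathcal A(E)\|^2\le1.2p\|E\|_F^2$ on $\Omega_{s+r}$, then $s=r$ and
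$$\|UV^{\mathbb T}-M\|_F\le9\zeta+\frac{3\sqrt r}{\nu p}\,h'\Big(\frac{\sigma_r(M)}4\Big).$$

**Proof.** Put $X=UV^{\mathbb T}$ and $\eta_i=h_i'/(\nu p)$. Test the Hessian on the coordinate $Z_{ss}$, and on $(u_s,v_s)$ equal to a top singular pair of $W$. This gives
$$\eta_s\le\frac{1.2\sigma_s}{q+1},\qquad\frac{\|W\|}{\nu p}\le1.2\sigma_s+\eta_s\le2\sigma_s.$$
In particular, $\|\eta\|\le0.6\sqrt{s/r}\,\sigma_s$.

Let $\Pi$ project onto the matrices whose column and row spaces lie in the sums of those of $X$ and $M$. All such matrices belong to $\Omega_{s+r}$. With $\widehat Y=\Pi Y/(\nu p)$, the hypothesis on $\mathcal A$ gives
$$\Delta:=\|X+\widehat Y-M\|_F\le0.2\|X-M\|_F+1.1\zeta.$$
By (10), $\widehat Y=P\operatorname{Diag}(\eta)Q^{\mathbb T}+W'$, where $P^{\mathbb T}W'=0$, $W'Q=0$ and $\|W'\|\le2\sigma_s$. The singular values of $X+\widehat Y$ thus dominate the list consisting of $s$ copies of $\sigma_s$ followed by the singular values of $W'/2$. By the Eckart–Young theorem,
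$$\Delta^2\ge(s-r)\sigma_s^2+\tfrac14\|W'\|_F^2.\tag{15}$$
Hence $\|X-M\|_F\le3\Delta+\|\eta\|$, and therefore $\Delta\le\frac12\|\eta\|+3\zeta$.

Lemma 3.1 gives $3\zeta<\sigma_s/2$. If $s>r$, then $s/r\le2(s-r)$, and we obtain $\Delta<\sqrt{s-r}\,\sigma_s$. This contradicts (15), so $s=r$. Finally,
$$\|X-M\|_F\le\tfrac52\|\eta\|+9\zeta\le3\sigma_r(X).$$
Thus $\sigma_r(X)\ge\sigma_r(M)/4$, and the stated bound follows from $\|\eta\|\le\sqrt r\,\eta_r$. $\square$

The hypothesis on $\mathcal A$ holds for all $s+r\le cp/n$ with probability at least $1-Ce^{-cp}$ [7]. Suppose also that the conditions of Corollary 4.1(i) hold. Then the number of nonzero columns at a local minimizer lies in $[0,r]$ or in $(cp/n-r,\,g]$, for every $\kappa$. If $2r\le cp/n$, those with exactly $r$ columns recover $M$ to the stated accuracy.

## 5 Conclusions

A small change to the tail of a DC column penalty changes its global landscape. Under Gaussian sampling, local minimality alone forces the number of columns down to the parameter-counting bound, from any initial width. Every local minimizer also has the KL property of exponent $1/2$.

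The results have several limits. The exact bound needs $q$ at least exponential in $g$, and we do not know whether this is necessary. The tail is very flat for large $q$, and we claim no bound on running time. The main theorem covers noise with a density, but not the single value $\xi=0$. When $M$ has rank far below $g$, we do not exclude local minimizers of rank close to $g$, so we do not claim recovery of $M$ from every starting point.
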